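# It's Not What Samplers Can Reach, It's What They Cannot Label

Claude

*Autonomous unpublished manuscript*

## Abstract

Why is it so difficult to generate training data for an NP-hard problem? Yehuda, Gabel and Schuster (2020) answered that, unless NP = coNP, a polynomial-time generator of labeled examples covers only an easier sub-problem. They also asserted that for some NP-hard language this sub-problem is always solved by reading the first bit. We give short, self-contained proofs of these results. For the last one, the only one with a long proof, we replace a hierarchy theorem for samplable distributions with a one-time pad. The argument takes one paragraph and shows more: at every large length a sampler can output only two words, and the first bit never errs on them. Our language is NP-hard by a two-query reduction. We also prove the many-one version, and show that under a standard cryptographic assumption it can hold only vacuously.

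## 1 Introduction

A supervised learner for a hard decision problem needs many solved instances. Exact solvers are slow, so these instances often come from a fast generator that knows each answer by construction. High accuracy on such data may then say more about the generator than about the problem.

Yehuda, Gabel and Schuster (2020) turned this concern into a three-part theorem. A *sampler* is a randomized algorithm that outputs a word of a requested length together with its correct label. It is *efficient* if it runs in polynomial time, *complete* if it can output every long word, and *trivial* if the label almost always equals the first bit of the word.

**Main Theorem.**

1. *If NP ≠ coNP, no efficient sampler for an NP-hard language is complete.*
2. *The task of classifying the outputs of an efficient sampler is in NP ∩ coNP. If NP ≠ coNP, this task is not NP-hard.*
3. *There is an NP-hard language for which every efficient sampler is trivial.*

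In their paper, part 1 is Theorem 1 and Corollary 4, part 2 is Lemma 2 and Corollary 3, and part 3 is Theorem 6.

Most of the work lies in part 3. Their argument merges a slowly growing list of machines into one quasi-polynomial-time process. It then applies a hierarchy theorem of Itsykson, Knop and Sokolov (2016) to find sets that this process rarely hits, and builds a language from those sets. The NP-hardness of that language is stated but not argued.

**Our Contributions.** We prove all three parts from the definitions.

For parts 1 and 2 we keep the known idea that a sampler's coins are a certificate. The saving here is modest: one argument gives both parts, with no appeal to the theory of test instance generation.

For part 3 we give a different proof. We do not try to find words that samplers rarely reach. Instead we make almost every word impossible to *label*, by splitting each answer to SAT between two words whose individual labels are random. The proof needs no hierarchy theorem, mixture of machines or running-time estimate, and NP-hardness is immediate. It also improves "with high probability" to "always".

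Yehuda et al. do not specify a type of reduction. We use polynomial-time Turing reductions, which gives the stronger reading of parts 1 and 2. For part 3, two nonadaptive queries suffice. Section 3.4 proves part 3 for many-one reductions as well, and explains why that reading carries no information.

## 2 Case Study: SAT Under a One-Time Pad

This section describes the family of languages from which our example is drawn.

### 2.1 Problem Definition

Words are binary, and we write $L(w)=1$ if $w\in L$ and $L(w)=0$ otherwise. We encode formulas so that every code word starts with 1 and has each bit written twice. Thus SAT contains no word of $0^*$. It also has no words of odd length and at most $2^{k/2}$ words of length $k$, two facts used only in Sections 3.3 and 3.4.

A *pad* is a function $r:\{0,1\}^*\to\{0,1\}$ with $r(x)=0$ for all $x\in 0^*$. Each pad defines a language $L_r$ of nonempty words:

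| | $L_r(0x)$ | $L_r(1x)$ |
|---|---|---|
| $x\in\mathrm{SAT}$ | $r(x)$ | $r(x)$ |
| $x\notin\mathrm{SAT}$ | $r(x)$ | $1-r(x)$ |

Whatever the pad,

$$x\in\mathrm{SAT}\iff L_r(0x)=L_r(1x). \tag{1}$$

So every $L_r$ is NP-hard, by a reduction that makes two queries.

### 2.2 Data Generation

Call the words $00\cdots0$ and $10\cdots0$ *blank*. There are two of each length, and by the second row of the table, **the label of a blank word is its first bit**. Hence every $L_r$ has efficient samplers for both classes.

Now suppose a generator outputs a non-blank word $0x$ or $1x$ with some label. One of the two values of $r(x)$ makes that label wrong, and neither value disturbs (1). In Section 3.2 we use this freedom against all generators at once.

## 3 The Limits of Efficient Samplers

### 3.1 Efficient Samplers Are Incomplete and Biased

**Definition 3.1 (Sampler).** A *sampler* for $L$ is a randomized algorithm $S$ that, on input $1^n$ with $n\ge1$, always returns a pair $(w,L(w))$ with $|w|=n$. It is *efficient* if its running time is bounded by a polynomial in $n$. It is *complete* if every sufficiently long word appears in the output of some run.

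This includes the samplers of Yehuda et al., which are assembled from a positive and a negative sampler. Completeness refers to both classes, as it does in their proofs.

**Definition 3.2 (Sampled task).** $C(S)$ is the task of computing $L(w)$, given a word $w$ that $S$ can output. It is *in NP ∩ coNP* if the words that $S$ can output with label 1 form an NP set, and so do those with label 0. It is *NP-hard* if some polynomial-time oracle algorithm decides SAT by asking only for labels of words that $S$ can output. A many-one reduction to $C(S)$ is the simplest such algorithm.

**Theorem 1.** *If $S$ is an efficient sampler, then $C(S)$ is in NP ∩ coNP. If $C(S)$ is also NP-hard, then NP = coNP.*

*Proof.* The coins of a run of $S(1^{|w|})$ that returns $(w,b)$ are a certificate that $S$ can output $w$ with label $b$, and it can be checked in polynomial time. This proves the first claim.

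Given a reduction from SAT to $C(S)$, certify $x\notin\mathrm{SAT}$ by a rejecting run of the reduction, with such coins attached to each oracle answer. The coins exist because every query is a word that $S$ can output. They cannot support a wrong answer because $S$ never mislabels. So the complement of SAT is in NP, and NP = coNP. ∎

**Corollary 2.** *If an NP-hard language $L$ has an efficient complete sampler $S$, then NP = coNP.*

*Proof.* Take a reduction from SAT to $L$, and answer from a table the finitely many words that $S$ cannot output. This is a reduction to $C(S)$. ∎

Parts 1 and 2 of the Main Theorem follow.

### 3.2 An NP-hard Language with Only Blank Samples

**Definition 3.3 (Trivial sampler).** A sampler is *trivial* if, on input $1^n$, the probability that its label differs from the first bit of its word tends to $0$ as $n\to\infty$.

**Theorem 3.** *There is a pad $r$ such that every sampler for the NP-hard language $L_r$ outputs only blank words at all sufficiently large lengths. In particular, every sampler for $L_r$ is trivial.*

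*Proof.* For each $x\notin0^*$, choose $r(x)$ by an independent fair coin. Consider a machine that, for infinitely many $n$, has a run on $1^n$ returning a pair $(w_n,b_n)$ with $w_n$ non-blank of length $n$. Fix one such pair for each of these $n$, without reference to $r$. The labels $L_r(w_n)$ are independent fair bits, because each is determined by a different coin. The machine is a sampler for $L_r$ only if $L_r(w_n)=b_n$ for all these $n$, and this event has probability $0$. There are countably many machines, so with probability $1$ no machine of this kind is a sampler for $L_r$. ∎

This proves part 3 and completes the proof of the Main Theorem. The next two subsections are supplements.

### 3.3 A Decidable Example

Yehuda et al. make two further claims outside their theorem statement: that their construction is decidable, and that the first bit can be made correct on an arbitrarily small fraction of all inputs. We get both by replacing the coins with a standard diagonalization.

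Let $M_1,M_2,\dots$ be an effective list of all randomized machines equipped with polynomial clocks.

**Proposition 4.** *There is a pad $r$ such that $L_r$ is decidable, every efficient sampler for $L_r$ outputs only blank words at large lengths, and the first bit is the correct label for only an $O(2^{-n/2})$ fraction of the words of length $n$.*

*Proof.* Stage $n=1,2,\dots$ defines $r$ on words of length $n-1$. First set $r(x)=1$ for all $x\notin0^*$ of that length. Then look for the least $i\le n$, not yet crossed off, such that some run of $M_i(1^n)$ returns a pair $(w,b)$ with $w$ non-blank of length $n$. If there is one, take the first such run, set the pad bit of $w$ so that $L_r(w)\ne b$, and cross off $i$. Every stage is a finite search, so $L_r$ is decidable.

If $M_i$ is a sampler for $L_r$, then $i$ is never crossed off. Each smaller index is crossed off at most once, so at all large stages no index $\le i$ is crossed off. At such a stage $n\ge i$, the machine $M_i$ has no non-blank output.

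Finally, all but at most $2^{(n-1)/2}+2$ words $x$ of length $n-1$ satisfy $x\notin\mathrm{SAT}$ and $r(x)=1$. For these, the first bit is wrong on both $0x$ and $1x$. ∎

### 3.4 Many-One Hardness

Part 3 remains true if NP-hardness is taken to mean many-one hardness, but for an uninteresting reason.

**Proposition 5.** *There is a decidable language that is NP-hard under many-one reductions and has no efficient sampler. Vacuously, all its efficient samplers are trivial.*

*Proof.* By the time hierarchy theorem, there is a decidable function $H:\mathbb N\to\{0,1\}$ that cannot be computed from $1^k$ in polynomial time. Let $L$ agree with SAT at even lengths. At length $2k+1$, let it consist of the words whose first bit is $H(k)$. SAT reduces to $L$ by keeping even-length words and sending the others to $00$.

Any correctly labeled word of length $2k+1$ reveals $H(k)$. An efficient sampler, run with all coins set to $0$, would therefore compute $H$ in polynomial time. ∎

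A many-one example that does have a sampler would have a drastic consequence.

**Proposition 6.** *Suppose $L$ is NP-hard under many-one reductions, has an efficient sampler, and has only trivial efficient samplers. Let $T$ be an efficient sampler for any language in NP, and let $\varepsilon>0$. Then, along an infinite sequence of lengths $m$, circuits of size $2^{O(m^\varepsilon)}$ predict the label of $T(1^m)$ from its word with error tending to $0$.*

The proof, which pushes the samples of $T$ through the reduction, is in the Appendix.

The conclusion contradicts a standard cryptographic assumption. The assumption is that there are a length-preserving permutation $\pi$ and a predicate $h$, both computable in polynomial time, and a constant $\gamma>0$ with the following property. For all large $m$ and uniform $z\in\{0,1\}^m$, no circuit of size $2^{m^\gamma}$ predicts $h(z)$ from $\pi(z)$ with probability $2/3$. To get the contradiction, take $\varepsilon<\gamma$ and let $T$ return $(\pi(z),h(z))$. This is a sampler for the NP language $\{\pi(z):h(z)=1\}$.

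Under this assumption, then, the two-query reduction of Theorem 3 cannot be replaced by a many-one reduction without making the statement vacuous.

## 4 Related Work

The Main Theorem and the sampling model are due to Yehuda et al. (2020). The certificate argument in Section 3.1 is theirs, and goes back to Sanchis (1990). Yu et al. (2026) likewise show that languages with polynomial-time generators lie in NP. Reductions that query only inside a promise are the *smart* reductions of Grollmann and Selman (1988), and the second half of Theorem 1 is the standard argument about them.

The only earlier argument for part 3 that we know of is that of Yehuda et al. It adapts work of Itsykson et al. (2016), who construct a language that is easy on all quickly samplable distributions but hard on a more slowly samplable one. That work has to sample the hard distribution within a time bound. Part 3 makes no such demand, so no hierarchy theorem is needed.

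Our ingredients are classical. Theorem 3 is a form of the familiar fact that a random set is bi-immune. The crossing-off procedure in Proposition 4 is the usual construction of immune and bi-immune sets (Post, 1944; Balcázar and Schöning, 1985). Storing one bit as the parity of two, which leaves a bit free for diagonalization, is folklore in the comparison of reducibilities. Close to our use, Yamakami and Suzuki (2005) show that NP-immunity is not closed downward under honest two-query truth-table reductions.

The contrast in Section 3.4 also has a precedent. Hartmanis, Li and Yesha (1986) showed that NP-simple sets are not many-one hard for NP unless NP ∩ coNP lies in subexponential time, while Schaefer and Fenner (2004) give an oracle relative to which such a set is Turing complete. What we add is the observation that these classical devices prove the sampling theorem directly.

## 5 Discussion

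A sampler must be able to certify every label it gives. Parts 1 and 2 say that an efficient sampler cannot do this on an NP-hard set of instances unless NP = coNP. Part 3 says that, in a suitable language, it can do so for almost no instances at all.

**Does the result depend on exact labels?** The proof of Theorem 3 does, and exact labels are part of the model of Yehuda et al. Their auxiliary Lemma 5, however, concerns generators that give no labels. Our proof does not use that lemma, but the Appendix shows that it too needs only an averaging argument. This extends part 3 to generators with missing or noisy labels.

**Does part 3 say anything about natural problems?** It does not. Like the original example, $L_r$ is built for the purpose, and we do not claim that it is in NP. For many-one NP-complete problems that have samplers, Proposition 6 indicates that such extreme behavior should not be expected.

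**What remains open?** We do not know whether the cryptographic assumption in Section 3.4 can be weakened to a worst-case one, such as NP ≠ coNP.

## Appendix

### Proof of Proposition 6

We may assume that $1/\varepsilon$ is an integer. Let $f$ be a many-one reduction from the language of $T$ to $L$. Choose an integer $c\ge1$ with $|f(x)|\le|x|^c$ whenever $|x|\ge2$. Let $m$ range over the sequence $m_1=2$, $m_{k+1}=m_k^{2c/\varepsilon}$, so that the intervals $I_m=(m^\varepsilon,m^c]$ are disjoint.

Define a sampler $S$ for $L$ as follows. On input $1^n$ with $n\in I_m$, draw $m^{c+1}$ independent samples $(x,b)$ from $T(1^m)$, and return $(f(x),b)$ for the first one with $|f(x)|=n$. If there is none, or if $n$ lies in no interval, run the given efficient sampler for $L$. Since $m<n^{1/\varepsilon}$, the sampler $S$ is efficient. It is therefore trivial: the probability $\eta(n)$ that its label differs from the first bit of its word tends to $0$.

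Now draw one sample $(x,b)$ from $T(1^m)$. Let $y=f(x)$, let $y_1$ be its first bit, and let $p_n=\Pr[\,|y|=n\,]$. If $n\in I_m$ and $p_n\ge m^{-c-1}$, the search in $S(1^n)$ succeeds with probability at least $1-1/e>1/2$. Given success, its output is distributed as $(y,b)$ conditioned on $|y|=n$. Hence

$$\Pr[\,y_1\ne b \mid |y|=n\,]\le2\eta(n).$$

The remaining lengths in $I_m$ have total probability at most $m^c\cdot m^{-c-1}=1/m$. Therefore

$$\Pr[\,|y|>m^\varepsilon\text{ and }y_1\ne b\,]\le\frac1m+2\sup_{n>m^\varepsilon}\eta(n)\longrightarrow0.$$

The circuit computes $y=f(x)$. If $|y|\le m^\varepsilon$, it looks up $L(y)=b$ in a table, and otherwise it outputs $y_1$. Its size is $2^{O(m^\varepsilon)}$, and it errs only in the event just bounded. ∎

### Generators Without Labels

The following gives Lemma 5 of Yehuda et al. for Turing reductions. Averaging over a list of machines is borrowed from their argument and from Itsykson et al. (2016).

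**Proposition 7.** *There is a decidable NP-hard language $L_1$, all of whose words start with $0$, such that every polynomial-time randomized algorithm on input $1^N$ outputs a length-$N$ word of $L_1$ with probability $O(1/N)$.*

*Proof.* For $1\le t\le n$, let $p_i(n,t)$ be the probability that $M_i(1^{2n})$ outputs a word of length $2n$ beginning with $0^t1^{n-t}$. These $n$ prefixes are distinct, so $\sum_t p_i(n,t)\le1$. Hence some $t$ satisfies

$$\sum_{i\le n}2^{-i}p_i(n,t)\le\frac1n.$$

Let $t_n$ be the least such $t$, which is computable from $n$, and set

$$L_1=\{\,0^{t_n}1^{n-t_n}x \;:\; n\ge1,\ |x|=n,\ x\in\mathrm{SAT}\,\}.$$

A word $x$ of length $n$ is in SAT exactly when one of the $n$ words $0^t1^{n-t}x$ is in $L_1$, so $L_1$ is NP-hard. It has no words of odd length. For $n\ge i$, the machine $M_i(1^{2n})$ outputs a length-$2n$ word of $L_1$ with probability at most $p_i(n,t_n)\le2^i/n$. ∎

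Add to $L_1$ all words that start with $1$. The resulting language is NP-hard by the same queries. For any polynomial-time generator of length-$N$ words, labeled or not, the first bit is the true label with probability $1-O(1/N)$.
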